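\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\begin{center}
{\large\bf Necessary and Sufficient Conditions on the Learning Rates and Momentum of Adaptive Optimization Algorithms for Continuously Differentiable Losses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper considers projected stochastic momentum algorithms with nondecreasing, bounded diagonal preconditioners, such as AMSGrad with bounded stochastic gradients. The problems have a compact convex constraint, stochastic gradients with bounded second moments, and a continuously differentiable objective whose set of stationary values has empty interior. We determine all learning rates $\alpha_n\in(0,1)$ and momentum parameters $\beta_n\in[0,1)$ for which every such algorithm almost surely approaches the stationary set of every such problem. Neither sequence is assumed to be monotone or regular. Two of the three conditions are of Robbins--Monro type. The third is an asymptotic strict convexity of $\prod_{k\le n}\beta_k^{-2}$ as a function of $t_n=\sum_{k<n}\alpha_k$. Necessity is proved by examples of dimension at most three, which depend on the schedule. For instance, $\alpha_n=1/(4(n+1))$ and $\beta_n=1-\alpha_n/(2+\sin\nu t_n)$, with $\nu>0$, guarantee convergence exactly when $\nu\le2$. For $\nu>2$, even Iiduka's weaker stationarity inequality can fail for AMSGrad with exact gradients.

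\section{Introduction}\label{sec:1}

Adam \cite{adam} and AMSGrad \cite{reddi} are standard tools for training deep neural networks. Their user chooses a learning rate $\alpha_n$ and a momentum parameter $\beta_n$ for each iteration. Without momentum, the classical advice is to follow the Robbins--Monro conditions $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ \cite{rm}.

Iiduka \cite{iiduka} analyzed a projected algorithm that includes AMSGrad and a variant of Adam. That analysis needs neither a Lipschitz gradient nor monotone parameters. Theorem 3.2 in \cite{iiduka} states that the conditions
\begin{align}\label{old}
\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty,\qquad \sum_n\alpha_n\beta_n<\infty
\end{align}
imply, for the objective $f$ and the constraint set $X$,
\begin{align}\label{weak}
\limsup_{n\to\infty}\E\left[\ip{x-x_n}{\nabla f(x_n)}\right]\ge0\qquad(x\in X).
\end{align}

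The last condition in \eqref{old} excludes constant positive momentum. Other analyses allow constant momentum \cite{alacaoglu,jin}, or momentum tending to one in a regular way \cite{barakat,gadat}, under stronger assumptions on $f$. These results do not tell us how far \eqref{old} can be relaxed in the setting of \cite{iiduka}. We answer this question for almost sure convergence to the stationary set.

The first contribution is a convergence theorem under three explicit conditions, (L1)--(L3), which are weaker than \eqref{old} (Theorem \ref{thm:1}). It implies \eqref{weak}. If the set of stationary values has empty interior, it also shows that the whole sequence approaches the stationary set almost surely.

The second contribution is a counterexample to the latter conclusion for \emph{every} schedule that violates one of the conditions (Theorem \ref{thm:2}). When (L1) or (L3) fails, the counterexample applies to AMSGrad with exact gradients. When only (L2) fails, it uses the identity preconditioner and unbounded noise with bounded variance.

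The third contribution concerns schedules for which $\alpha_n/(1-\beta_n)$ oscillates periodically (Propositions \ref{prop:2} and \ref{prop:3}). In an explicit family, our conditions give the exact threshold for \eqref{weak} itself. A monotone momentum schedule can fail although it lies between two schedules that succeed. Some periodic ratios fail even on a one-dimensional quadratic.

Section \ref{sec:2} states the problem. Section \ref{sec:3} gives the algorithm and the main results and compares them with earlier work. Section \ref{sec:4} presents examples, and Section \ref{sec:5} concludes. The proofs are in Section \ref{sec:6}.

\section{Stationary Point Problem}\label{sec:2}

\begin{table}[htbp]
\centering
\caption{Notation}
\begin{tabular}{c||l}\hline
Notation & Description\\\hline
$\|x\|_H$ & $\ip{x}{Hx}^{1/2}$, for a positive-definite matrix $H$\\
$P_X$, $P_{X,H}$ & Projections onto $X$ in the Euclidean norm and in $\|\cdot\|_H$\\
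$\GG(x,\xi)$ & Stochastic gradient at $x$ for the sample $\xi$\\
$\Gap(x)$ & $\max_{y\in X}\ip{x-y}{\nabla f(x)}$\\
$X^\star$ & The stationary set $\{x\in X:\Gap(x)=0\}$\\
$u_+$ & $\max\{u,0\}$\\\hline
\end{tabular}
\end{table}

We keep the labels of the hypotheses in \cite{iiduka}.

\medskip\noindent\textbf{Problem:} Find a point of $X^\star$, where
\begin{enumerate}
\item[(A1)] $X\subset\R^d$ is nonempty, closed, and convex;
\item[(A2)] $f=\E[F(\cdot,\xi)]$, and both $f$ and almost every $F(\cdot,\xi)$ belong to $C^1(\R^d)$.
\end{enumerate}
The available information satisfies the following conditions:
\begin{enumerate}
\item[(C1)] $\xi_0,\xi_1,\ldots$ are independent copies of $\xi$;
\item[(C2)] $\E[\GG(x,\xi)]=\nabla f(x)$;
\item[(C3)] $\E[\|\GG(x,\xi)\|^2]\le M^2$ for some $M$ and all $x\in X$.
\end{enumerate}
For convergence of the whole sequence, we use the usual Sard-type condition of stochastic approximation \cite{benaim}:
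\begin{enumerate}
\item[(S)] $f(X^\star)$ has empty interior.
\end{enumerate}

\section{Algorithm and Appropriate Learning Rates}\label{sec:3}

\begin{algorithm}
\caption{The adaptive algorithm of \cite{iiduka}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $(\alpha_n)\subset(0,1)$, $(\beta_n)\subset[0,1)$, $\gamma\in[0,1)$, $x_0\in X$, $m_{-1}\in\R^d$
\FOR{$n=0,1,\ldots$}
\STATE $g_n:=\GG(x_n,\xi_n)$, \quad $m_n:=\beta_nm_{n-1}+(1-\beta_n)g_n$
\STATE Choose $\HH_n=\mathsf{diag}(h_{n,i})\succ O$ as a function of $\xi_0,\ldots,\xi_n$
\STATE $a_n:=\alpha_n/(1-\gamma^{n+1})$, \quad $x_{n+1}:=P_{X,\HH_n}(x_n-a_n\HH_n^{-1}m_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo} is studied under three further hypotheses.

\medskip\noindent\textbf{Assumption:}
\begin{enumerate}
\item[(A3)] Almost surely, $h_{n,i}$ is nondecreasing in $n$ for each $i$;
\item[(A4)] $\sup_n\E[h_{n,i}]<\infty$ for each $i$;
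\item[(A5)] $X$ is bounded.
\end{enumerate}
One admissible choice is $\HH_n=I$. The choices considered in \cite{iiduka} are
\begin{align}\label{ams}
v_{n,i}:=\delta v_{n-1,i}+(1-\delta)g_{n,i}^2,\qquad
h_{n,i}^2:=\max_{k\le n}v_{k,i}\quad\text{or}\quad
h_{n,i}^2:=\max_{k\le n}\frac{v_{k,i}}{1-\delta^{k+1}},
\end{align}
where $v_{-1,i}=0$ and $\delta\in[0,1)$. The first is AMSGrad and the second is a variant of Adam. Both satisfy (A3), and they satisfy (A4) when the stochastic gradients are bounded.

We call a deterministic schedule $((\alpha_n),(\beta_n),\gamma)$ \emph{appropriate} if $\dist(x_n,X^\star)\to0$ almost surely whenever (A1)--(A5), (C1)--(C3), and (S) hold, in every dimension and from all initial values.

Define
\begin{align*}
t_n:=\sum_{k<n}a_k,\quad
B(s,t):=\prod_{k:\,s<t_k\le t}\beta_k,\quad
r_k:=\sum_{n\ge k}a_n\prod_{j=k+1}^n\beta_j,\quad
\omega_k:=(1-\beta_k)r_k,
\end{align*}
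where empty products equal one. We regard $t_n$ as elapsed time. Then $B(s,t)$ is the fraction of the momentum at time $s$ that survives until time $t$, and $\omega_k\in(0,\infty]$ is the total learning rate that the $k$th gradient receives over all iterations. With $1/0:=\infty$, our conditions are
\begin{enumerate}
\item[(L1)] $\sum_n\alpha_n=\infty$;
\item[(L2)] $\sum_n\omega_n^2<\infty$;
\item[(L3)] $\displaystyle\liminf_{t\to\infty}\left\{B(t-\ell,t)^2+\frac1{B(t,t+\ell)^2}\right\}>2$ for every $\ell>0$.
\end{enumerate}
If all $\beta_k$ are positive and $\Phi(t):=\prod_{t_k\le t}\beta_k^{-2}$, the expression in (L3) equals $(\Phi(t-\ell)+\Phi(t+\ell))/\Phi(t)$. Thus (L3) is an asymptotic form of strict convexity of $\Phi$.

\subsection{Sufficiency of the conditions}

\begin{thm}\label{thm:1}
Suppose that (A1)--(A5), (C1)--(C3), and (L1)--(L3) hold. Then
\begin{align}\label{avg}
\lim_{n\to\infty}\frac1{t_n}\sum_{k<n}a_k\Gap(x_k)=0\quad\text{almost surely.}
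\end{align}
In particular, $(x_n)$ almost surely has an accumulation point in $X^\star$, and $\liminf_n\E[\Gap(x_n)]=0$, which implies \eqref{weak}. If (S) also holds, then almost surely $f(x_n)$ converges and $\dist(x_n,X^\star)\to0$.
\end{thm}

Convexity enters for the following reason. In the limiting dynamics, the present value of $f$ is at most a combination of its past values with weights proportional to $\Phi''$. This combination is an average when $\Phi$ is convex.

\begin{prop}\label{prop:1}
Conditions \eqref{old} imply (L1)--(L3). If $\sup_n\beta_n<1$, then (L1)--(L3) are equivalent to $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
\end{prop}

\subsection{Necessity of the conditions}

\begin{thm}\label{thm:2}
Suppose that a schedule violates one of (L1)--(L3). Then there is a problem satisfying (A1), (A2), (A5), (C1)--(C3), and (S), with $d\le3$, $X$ a box, and $\GG=\nabla_xF$, with the following property. For some $x_0$, Algorithm \ref{algo} with $m_{-1}=0$ and $\HH_n=I$ almost surely has an accumulation point outside $X^\star$.

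If (L1) or (L3) is violated, the gradients can be taken to be exact. In that case, such a problem also exists for each rule in \eqref{ams} and each $\delta$, with (A3) and (A4) satisfied.
\end{thm}

Together, the two theorems show that \emph{a schedule is appropriate if and only if it satisfies (L1)--(L3)}.

\subsection{Comparison with the existing results}

By Proposition \ref{prop:1}, Theorem \ref{thm:1} contains the implication from \eqref{old} to \eqref{weak} in \cite{iiduka}. It also moves the choice of $x$ inside the expectation and the limit.

Alacaoglu, Malitsky, and Cevher \cite{alacaoglu} obtained rates for projected AMSGrad with constant momentum on weakly convex problems. For fixed momentum, Jin et al.\ \cite{jin} showed that $p$-summability of vanishing, nonsummable learning rates is necessary and sufficient for almost sure stationarity over a class of objectives and oracles with moment bounds. Their necessity result belongs to a line of work based on rare noise shocks. We use the same device for (L2).

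Barakat and Bianchi \cite{barakat} analyzed Adam when $(1-\beta_n)/\alpha_n$ has a positive limit. The work closest to (L3) is that of Gadat, Panloup, and Saadane \cite{gadat} on the unconstrained stochastic heavy ball method for smooth objectives. Their sufficient conditions require $\alpha_n/(1-\beta_n)$ to be monotone and to grow with asymptotic slope less than two in the time $t_n$. Thus the constant two in Proposition \ref{prop:2} was known on the sufficient side for monotone ratios. To our knowledge, a characterization for arbitrary pairs of sequences, including the necessity of (L3), is new.

The smoothness class matters here. The results in \cite{gadat} allow $\alpha_n/(1-\beta_n)\to\infty$, which violates (L3). We claim necessity for the $C^1$ class of \cite{iiduka}, and not for objectives with Lipschitz gradients.

Our proofs use the Lyapunov argument of the ODE method \cite{benaim} and standard estimates for monotone evolution equations \cite{brezis}. Building an objective around a prescribed orbit is also a known source of counterexamples; see, e.g., \cite{rios}.

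\section{Examples}\label{sec:4}

In this section, $\gamma=0$, $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$, and
\begin{align}\label{per}
\beta_n:=1-\frac{\alpha_n}{c(t_n)},\qquad\text{where $c\colon\R\to[1,\infty)$ is smooth and periodic.}
\end{align}

\subsection{An exact threshold}

\begin{prop}\label{prop:2}
\begin{enumerate}
\item[(i)] Schedule \eqref{per} is appropriate if and only if $2t-c(t)$ is strictly increasing.
\item[(ii)] Suppose that $\max c'>2$ and $\alpha_{n+1}/\alpha_n\to1$. For each rule in \eqref{ams}, there is a problem in $\R^3$ with exact gradients, satisfying (A1)--(A5) and (C1)--(C3), on which \eqref{weak} fails and no accumulation point is stationary.
\end{enumerate}
\end{prop}

For example, take $\nu>0$ and
\begin{align*}
\alpha_n=\frac1{4(n+1)},\qquad \beta_n=1-\frac{\alpha_n}{2+\sin\nu t_n}.
\end{align*}
Then \eqref{weak} holds on all problems if and only if $\nu\le2$. For $2<\nu\le4$, both sequences are monotone, because $c(t_n)/c(t_{n+1})\le1+\nu\alpha_n\le\alpha_n/\alpha_{n+1}$. Moreover, $1-\alpha_n\le\beta_n\le1-\alpha_n/3$, and both bounding schedules are appropriate. Hence the size of the momentum alone does not decide convergence.

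\subsection{A quadratic objective}

Failure can also occur for smooth objectives. The mechanism in the next example is classical parametric resonance.

\begin{prop}\label{prop:3}
There exist a smooth periodic $c\colon\R\to[1,3]$ and $\nu>0$ with the following property. Let $X=[-1,1]$, $F(x,\xi)=\nu^2x^2/2+\xi x$, $\GG=\nabla_xF$, and $\HH_n=1$, with $\xi$ uniform on $[-1,1]$. For every schedule \eqref{per} with this $c$ and all initial values, $\mathbb{P}(x_n\to0)=0$.
\end{prop}

\section{Conclusion}\label{sec:5}

We characterized the schedules for which Algorithm \ref{algo} approaches the stationary set on every $C^1$ problem satisfying the hypotheses of \cite{iiduka} and (S). The learning rates must have a divergent sum, the total rates received by the individual gradients must be square summable, and the momentum must satisfy the convexity condition (L3). Every other schedule admits a counterexample in dimension at most three. We have not determined the corresponding criterion for objectives with Lipschitz gradients.

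\section{Proofs of the Theorems and Propositions}\label{sec:6}

Set $t_k:=k$ and $\beta_k:=0$ for $k<0$, and assume (L1) unless stated otherwise. We have $B(s,u)=B(s,t)B(t,u)$ for $s\le t\le u$. The map $s\mapsto B(s,t)$ is a probability distribution function on $(-\infty,t]$. Its jump at $t_k$ is $(1-\beta_k)B(t_k,t)$, which is the weight of $g_k$ in $m_n$ when $t_n\le t<t_{n+1}$.

We say that a schedule has \emph{short memory} if, for some $L$,
\begin{align}\label{short}
B(t,t+L)\le1/2\qquad(t\in\R).
\end{align}
This holds as soon as $\limsup_{t\to\infty}B(t,t+\ell)<1$ for one $\ell$. It implies $a_n\le L$ and
\begin{align}\label{coast}
r_k=\int_0^\infty B(t_k,t_k+s)\,ds\le2\int_0^LB(t_k,t_k+s)\,ds\le2L.
\end{align}
Condition (L3) implies short memory because $B\le1$. It also implies $a_n\to0$: if $a_n>2\ell$, then the expression in (L3) equals two at $t=(t_n+t_{n+1})/2$.

\subsection{Sufficiency}

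Assume the hypotheses of Theorem \ref{thm:1}. Put $u_n:=g_n-\nabla f(x_n)$, $e_{-1}:=0$, and
\begin{align*}
e_n:=\beta_ne_{n-1}+(1-\beta_n)u_n,\qquad\bar m_n:=m_n-e_n.
\end{align*}
The sequence $(\bar m_n)$ is bounded, since it averages $m_{-1}$ and exact gradients. By (A3) and (A4), $\HH_n$ increases almost surely to a finite matrix $\HH\succ O$.

\begin{lem}\label{lem:1}
Almost surely, for each $T>0$,
\begin{align}\label{evi}
\|x_n-y\|_\HH^2-\|x_l-y\|_\HH^2\le2\sum_{k=l}^{n-1}a_k\ip{\bar m_k}{y-x_{k+1}}+o(1)
\end{align}
as $l\to\infty$, uniformly in $y\in X$ and in $n\ge l$ with $t_n-t_l\le T$.
\end{lem}

\begin{proof}
By (C1)--(C3) and (L2), the martingale series $\sum\omega_ku_k$ converges almost surely. From $r_j=a_j+\beta_{j+1}r_{j+1}$ we obtain
\begin{align*}
\sum_{n=0}^Na_ne_n=\sum_{k=0}^N\omega_ku_k(1-q_{k,N}),\qquad q_{k,N}:=\prod_{j=k}^N\Big(1-\frac{a_j}{r_j}\Big).
\end{align*}
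Here $q_{k,N}\in[0,1]$ is nondecreasing in $k$. It tends to zero as $N\to\infty$, because $r_kq_{k,N}$ is a tail of the series defining $r_k$. Summation by parts gives
\begin{align*}
\Big\|\sum_{k=K}^N\omega_ku_kq_{k,N}\Big\|\le\max_{K\le l\le N}\Big\|\sum_{k=l}^N\omega_ku_k\Big\|.
\end{align*}
Letting $N\to\infty$ and then $K\to\infty$ shows that $\sum a_ne_n$ converges.

Let $\mathcal V$ be the linear space parallel to the affine hull of $X$. Define $Q_n\colon\R^d\to\mathcal V$ by $\ip{Q_ne}{\HH_nv}=\ip ev$ for all $v\in\mathcal V$. The sequence $(Q_n)$ has bounded variation, since $(\HH_n)$ does and $\HH_n\succeq\HH_0$. Hence $s_n:=\sum_{k\ge n}a_kQ_ke_k$ is well defined and tends to zero. Put $z_n:=x_n-s_n$.

Fix $y$ in the relative interior of $X$. For large $n$, we have $y+s_{n+1}\in X$. Testing the optimality condition of the projection at this point gives
\begin{align*}
\ip{\HH_n(z_{n+1}-z_n)+a_n\bar m_n}{y-z_{n+1}}\ge0.
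\end{align*}
Therefore $\|z_{n+1}-y\|_{\HH_n}^2-\|z_n-y\|_{\HH_n}^2\le2a_n\ip{\bar m_n}{y-z_{n+1}}$. Summing, and using $s_n\to0$ and $\sum_{k\ge l}\|\HH_{k+1}-\HH_k\|\to0$, proves \eqref{evi} for this $y$. The terms of \eqref{evi} are uniformly Lipschitz in $y$, so finite nets in the relative interior give uniformity over $X$.
\end{proof}

Fix a sample path on which Lemma \ref{lem:1} holds. Let $\hat x$ be the piecewise linear path with $\hat x(t_n)=x_n$, extended by $x_0$ to negative times. For integers $k$, set
\begin{align*}
\zeta_k:=\Big(\hat x(k+\cdot),\ \big(B(k+p,k+q)\big)_{p<q,\ p,q\in\mathbb Q}\Big).
\end{align*}
We use locally uniform convergence in the first component and coordinatewise convergence in the second. This topology is metrizable.

Taking $y=x_l$ in \eqref{evi} gives $\|x_n-x_l\|^2\le C(t_n-t_l)+o(1)$. By the Arzel\`a--Ascoli theorem, $(\zeta_k)_{k\ge0}$ is relatively compact. Its set $\mathcal L$ of limit points is compact and invariant under the unit time shift $S$.

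Let $\zeta=(x,b)=\lim_j\zeta_{k_j}\in\mathcal L$. For rational $q$, the function $\Phi_q(p):=b(p,q)^2$ is nondecreasing. By (L3), there are numbers $\eta(\ell)>0$ such that
\begin{align}\label{conv}
\Phi_q(t-\ell)+\Phi_q(t+\ell)\ge(2+\eta(\ell))\Phi_q(t)
\end{align}
for rational $t$ and $\ell>0$ with $t+\ell<q$. Thus $\Phi_q$ extends to a continuous convex function on $(-\infty,q)$. It tends to zero at $-\infty$ and is strictly convex where it is positive. By monotonicity, $B(k_j+s,k_j+q)^2\to\Phi_q(s)$ for all real $s<q$.

Let $\mathcal O$ be the union of the open intervals $\{s<q:\Phi_q(s)>0\}$. If two of these intervals meet, multiplicativity shows that their functions are proportional on their common domain. In particular, the intervals have the same left endpoint. Hence each component $J=(\sigma,\sigma')$ of $\mathcal O$ has an associated convex function $\Phi$ on $(-\infty,\sigma')$, unique up to a positive factor. It vanishes up to $\sigma$ and is positive and strictly convex on $J$. We write $\Phi'$ for its right derivative, which is positive on $J$.

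Suppose that $t\notin\mathcal O$ is not the right endpoint of a component. Then points outside $\mathcal O$ accumulate at $t$ from the left, and so
\begin{align}\label{zero}
\text{for each $\varepsilon>0$, there are rationals $t-\varepsilon<p<p'<t$ with $b(p,p')=0$.}
\end{align}
This covers all but countably many points outside $\mathcal O$.

\begin{lem}\label{lem:2}
Put $g:=\nabla f\circ x$. Define $m:=g$ outside $\mathcal O$, and $m(t):=\Phi(t)^{-1/2}\int_{-\infty}^tg\,d\Phi^{1/2}$ on each component. Then $x$ is Lipschitz and, for almost every $t$,
\begin{align}\label{di}
\ip{\HH x'+m}{y-x}\ge0\quad(y\in X),\qquad\ip m{x'}=-\|x'\|_\HH^2.
\end{align}
\end{lem}

\begin{proof}
For $t\in\mathcal O$, the distribution functions $B(k_j+\cdot,k_j+t)$ converge to $(\Phi(\cdot)/\Phi(t))^{1/2}$. Under \eqref{zero}, their measures converge to the point mass at $t$. Hence the shifted step functions with values $\bar m_n$ converge to $m$ boundedly and almost everywhere. Inequality \eqref{evi} becomes
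\begin{align*}
\|x(t)-y\|_\HH^2-\|x(s)-y\|_\HH^2\le2\int_s^t\ip m{y-x}.
\end{align*}
With $y=x(s)$, the number $R:=\max_{[s,t]}\|x-x(s)\|$ satisfies $R^2\le C(t-s)R$. Thus $x$ is Lipschitz. Differentiating for a countable dense set of $y$ gives the inequality in \eqref{di}. Taking $y=x(t\pm\varepsilon)$ and letting $\varepsilon\to0$ gives the equality.
\end{proof}

For $t\in\mathcal O$, let $\pi_t$ be the probability measure on $(-\infty,t]$ with distribution function $\Phi'(\cdot)/\Phi'(t)$. For $t\notin\mathcal O$, let it be the point mass at $t$. Define
\begin{align*}
\varphi:=f\circ x,\qquad U(t):=\int\varphi\,d\pi_t,\qquad\Lambda(\zeta):=\int_0^1U(t)\,dt.
\end{align*}

\begin{lem}\label{lem:3}
The function $\Lambda$ is continuous on $\mathcal L$, and $\Lambda\circ S\le\Lambda$. If $\Lambda(S^i\zeta)=\lambda$ for all $i\ge0$, then $x$ is constant on $[0,\infty)$, with a value $x^\star\in X^\star$ such that $f(x^\star)=\lambda$.
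\end{lem}

\begin{proof}
\emph{Monotonicity.} On a component $J=(\sigma,\sigma')$, the function $m$ is locally Lipschitz and $m'=(\Phi'/(2\Phi))(g-m)$. Adding the inequalities \eqref{di} at times $t$ and $t+\varepsilon$ gives
\begin{align*}
\frac d{dt}\|x(t+\varepsilon)-x(t)\|_\HH^2\le-2\ip{m(t+\varepsilon)-m(t)}{x(t+\varepsilon)-x(t)}.
\end{align*}
Divide by $\varepsilon^2$ and let $\varepsilon\to0$. The difference quotients converge in $L^2_{\rm loc}(J)$, so, in the sense of distributions,
\begin{align*}
(\|x'\|_\HH^2)'\le-2\ip{m'}{x'}=-\frac{\Phi'}\Phi\big(\varphi'+\|x'\|_\HH^2\big).
\end{align*}
In particular, $\|x'\|_\HH^2$ has locally bounded variation, and $(\Phi\|x'\|_\HH^2)'\le-\Phi'\varphi'$. Since $x'$ is bounded and $\Phi(\sigma+)=0$,
\begin{align}\label{energy}
\Phi(t)\|x'(t)\|_\HH^2\le D(t):=-\int_{-\infty}^t\Phi'\varphi'\qquad\text{for almost every }t\in J.
\end{align}
Thus the continuous function $D$ is nonnegative on $J$. Fubini's theorem gives $U=\varphi+D/\Phi'$, and therefore
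\begin{align}\label{dU}
dU=D\,d(1/\Phi')\le0\quad\text{on }J.
\end{align}
At finite endpoints, $U(\sigma+)=\varphi(\sigma)$ and $U(\sigma'-)\ge\varphi(\sigma')$. Outside $\mathcal O$, \eqref{di} gives $\varphi'=-\|x'\|_\HH^2$ almost everywhere. For $s<t$ outside $\mathcal O$, split $\int_s^t\varphi'$ over the components of $\mathcal O$ and the complement. Each part is nonpositive. It follows that $U$ is nonincreasing on $\R$.

\emph{Equality.} If $\Lambda(S^i\zeta)=\lambda$ for all $i\ge0$, then $U=\lambda$ on $(0,\infty)$. On each component, $1/\Phi'$ is strictly decreasing, so \eqref{dU} forces $D=0$ at positive times. Hence $\varphi=\lambda$ on $(0,\infty)$. By \eqref{energy} and the formula for $\varphi'$ outside $\mathcal O$, we have $x'=0$ almost everywhere there. Call the constant value $x^\star$. Short memory gives $m(t)\to\nabla f(x^\star)$ as $t\to\infty$, and \eqref{di} gives $x^\star\in X^\star$.

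\emph{Continuity.} Let $\zeta^i\to\zeta$ in $\mathcal L$. It suffices to prove that $\pi_t^i\to\pi_t$ weakly for almost every $t$. Derivatives of convergent convex functions converge wherever the limit is differentiable. This proves the claim for almost every $t\in\mathcal O$.

Now let $t$, $\varepsilon$, $p$, and $p'$ be as in \eqref{zero}. Either $\pi_t^i$ is the point mass at $t$, or we can normalize $\Phi^i(t)=1$. In the latter case, $\Phi^i(p)\le b^i(p,p')^2\to0$, and convexity gives
\begin{align*}
\pi_t^i((-\infty,p-\varepsilon])\le\frac{\Phi^i(p)/\varepsilon}{(1-\Phi^i(p))/\varepsilon}\to0.
\end{align*}
Since $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\Lambda_k$ be the value of $\Lambda$ at a point of $\mathcal L$ nearest to $\zeta_k$. If $\zeta_{k_j}\to\zeta$, then $\Lambda_{k_j+i}\to\Lambda(S^i\zeta)$ for each $i$. Consequently,
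\begin{align}\label{up}
\limsup_{k\to\infty}(\Lambda_{k+i}-\Lambda_k)\le0\qquad(i\ge1).
\end{align}

Fix $\varepsilon>0$. The set of $\zeta\in\mathcal L$ with $\max_{[0,1]}\Gap(x(t))\ge\varepsilon$ is compact. By Lemma \ref{lem:3}, it is covered by the increasing open sets $\{\Lambda-\Lambda\circ S^N>1/N\}$, so it lies in one of them. For that $N$, every sufficiently large $k$ with $\max_{[k,k+1]}\Gap(\hat x(t))\ge\varepsilon$ satisfies $\Lambda_k-\Lambda_{k+N}>1/N$. The partial sums of $\Lambda_k-\Lambda_{k+N}$ are bounded. By \eqref{up}, these $k$ have density zero. This proves \eqref{avg}, and bounded convergence gives the assertion about expectations.

Assume (S), and suppose that $(\Lambda_k)$ does not converge. Choose
\begin{align*}
\liminf_k\Lambda_k<\lambda<\lambda'<\limsup_k\Lambda_k,\qquad\lambda\notin f(X^\star).
\end{align*}
There are $k_j\to\infty$ and $l_j>k_j$ such that $\Lambda_{k_j}\le\lambda<\Lambda_k$ for $k_j<k\le l_j$, and $\Lambda_{l_j}\ge\lambda'$. By \eqref{up}, $l_j-k_j\to\infty$. A limit point $\zeta$ of $(\zeta_{k_j})$ therefore satisfies $\Lambda(\zeta)\le\lambda\le\Lambda(S^i\zeta)$ for all $i\ge1$. Lemma \ref{lem:3} gives $\lambda\in f(X^\star)$, a contradiction.

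Hence $\Lambda$ is constant on $\mathcal L$. Applying Lemma \ref{lem:3} to every point of $\mathcal L$ completes the proof.
\end{proof}

\subsection{Necessity}

We first show that vanishing gradient errors can be built into a $C^1$ objective. For a center $w\in\R^d$, a radius $0<\rho\le1/2$, and a slope $e\in\R^d\setminus\{0\}$, define the \emph{bump}
\begin{align*}
x\mapsto\rho\|e\|\prod_{i=1}^d\Big(1+\frac{u_ie_i}{\|e\|}\Big)(1-u_i^2)_+^2,\qquad u:=\frac{x-w}\rho.
\end{align*}
It is supported in a cube, its gradient at $w$ is $e$, and its $C^1$ norm is at most $C_d\|e\|$. The bump with slope zero is the zero function.

\begin{lem}\label{lem:4}
Let $f$ be the sum of $f_0\in C^1(\R^d)$ and a sequence of bumps whose cubes are disjoint and whose slopes tend to zero. Then $f\in C^1(\R^d)$, and $f$ and $f_0$ have the same value and gradient outside the open cubes.

Suppose further that $X$ is a box, that the stationary values of $f_0$ on $X$ form a null set, and that $f_0$ depends only on $x_1$ on each cube. Then $f(X^\star)$ is a null set.
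\end{lem}

\begin{proof}
The series of bumps converges in the $C^1$ norm, which proves the first statement. Inside the cube of a nonzero bump, its factors are positive, nonconstant polynomials. At a stationary point there, each $x_i$ with $i\ge2$ is therefore an endpoint of a side of $X$ or a critical point of the $i$th factor. These stationary points lie on finitely many lines parallel to the first axis. The critical values of a $C^1$ function of one variable form a null set, and there are countably many cubes.
\end{proof}

Let $X_0\subset\R^{d-1}$ be a box and let $f_0\in C^1(\R^{d-1})$. A \emph{pseudo-orbit} is a sequence $(y_n,g_n)$ with $y_0\in X_0$ such that, with $m_{-1}=0$,
\begin{align}\label{pseudo}
m_n=\beta_nm_{n-1}+(1-\beta_n)g_n,\qquad y_{n+1}=P_{X_0}(y_n-a_nm_n),
\end{align}
and $g_n-\nabla f_0(y_n)\to0$. We also require $|g_{n,i}|\le1$ for $n\ge1$. Finally, we require every coordinate of $g_0$ to equal $(1-\delta)^{-1/2}$ for AMSGrad, and to equal $1$ for the Adam variant and for $\HH_n=I$. These requirements make $h_{n,i}=1$ for all $n$ and all $i<d$.

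\begin{lem}\label{lem:5}
For every pseudo-orbit, there are $f\in C^1(\R^d)$ and $z_n\downarrow0$ such that Algorithm \ref{algo}, with exact gradients on $X=X_0\times[-1,z_0+1]$, generates $x_n=(y_n,z_n)$. Conditions (A3) and (A4) hold, and $\nabla f(y,0)=(\nabla f_0(y),0)$. The function $f$ is obtained from $f_0(y)$ by adding bumps centered at the $x_n$, as in Lemma \ref{lem:4}.
\end{lem}

\begin{proof}
Put $\mu_{-1}:=0$ and
\begin{align*}
\mu_n:=2^{-n}\min\{1/a_n,\,1-\beta_n,\,1-\beta_{n+1}\},\qquad
\tilde g_n:=\frac{\mu_n-\beta_n\mu_{n-1}}{1-\beta_n}.
\end{align*}
Then $\tilde g_0>0$ and $\tilde g_n\to0$. Used as the last coordinate of the gradient, $\tilde g_n$ produces the momentum $\mu_n$ and a bounded, nondecreasing sequence $h_{n,d}>0$. Set $z_n:=\sum_{k\ge n}a_k\mu_k/h_{k,d}$, which decreases strictly to zero.

Choose disjoint cubes in $\{z>0\}$ centered at $(y_n,z_n)$, and add bumps with slopes $(g_n-\nabla f_0(y_n),\tilde g_n)$. Then $\nabla f(y_n,z_n)=(g_n,\tilde g_n)$. Projection onto a box in a diagonal metric acts coordinatewise, so the claim follows by induction.
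\end{proof}

The next two lemmas treat the two ways in which (L3) can fail.

\begin{lem}\label{lem:6}
If the schedule does not have short memory, then $f_0(y)=y^2/2$ on $[-1/2,1/2]$ has a pseudo-orbit with $y_n\not\to0$.
\end{lem}

\begin{proof}
Consider \eqref{pseudo} without projection, with $g_n=y_n+e_n$ and controls $|e_n|\le1$. We claim that, for each $N$, the values of $y_n$ reachable from $(y_N,m_{N-1})=(0,0)$ are unbounded.

Suppose that they are bounded. Let $R_n$ be the set of states $(y_n,m_{n-1})$ reachable from $[-1,1]\times\{0\}$ at index $N$. Each state $(y,0)$ in this segment is an equilibrium under the control $-y$. Hence the compact convex set $R_n$ contains the segment. Subtracting the equilibrium also shows that $|y|\le C$ on all $R_n$, for some $C$. Thus $|m|\le C+1$ there.

The momentum update changes the length of each vertical section from $w$ to $\beta_nw+2(1-\beta_n)$. The position update is a shear and preserves area. Therefore
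\begin{align*}
\operatorname{area}(R_{n+1})\ge\beta_n\operatorname{area}(R_n)+4(1-\beta_n).
\end{align*}
For $n>N$, the area is at least $4(1-\beta_N)$, so $R_n$ contains a state with $|m|\ge\eta:=(1-\beta_N)/C$.

Take $\ell>4C/\eta$. Since the memory is not short, there is $t\ge t_N$ with $2(C+1)(1-B(t,t+\ell))\le\eta/2$. Choose a trajectory whose momentum at time $t$ has modulus at least $\eta$. Its momentum changes by at most $\eta/2$ until time $t+\ell$. Its position therefore changes by more than $2C$. This contradiction proves the claim.

We now construct the pseudo-orbit in stages, starting from $y_0=0$ and the prescribed $g_0$. At stage $j\ge1$, consider continuing the projected recursion with $e_n=0$ forever. If $y_n\not\to0$, we are done. Otherwise, choose a later index $N$ after which this continuation satisfies $|y_n|\le1/8$.

By the claim, controls with $|e_n|\le1/(j+1)$, starting at $N$, can produce a linear response of modulus at least $1/4$. Apply them until this first happens. Before that index, the projection is inactive and superposition applies. At that index, $|y_n|\ge1/8$. Repeating the stages gives $e_n\to0$ and $y_n\not\to0$.
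\end{proof}

\begin{lem}\label{lem:7}
Suppose that the schedule has short memory and violates (L3). There are $\ell>0$, times $\tau_j\to\infty$, and a Lipschitz function $g\colon\R\to[-1,1]$, with $g(t)=O(e^t)$ as $t\to-\infty$, such that
\begin{align*}
m_j^g(t):=\int_{(-\infty,t]}g(s)\,d_sB(\tau_j+s,\tau_j+t)
\end{align*}
has the following properties:
\begin{enumerate}
\item[(i)] $\int_{-\infty}^tm_j^g$ converges uniformly on $(-\infty,\ell]$ to a nondecreasing function $y(t)$ with $Y:=y(\ell)>0$, and $\lim_jm_j^g(\ell)\ge0$;
\item[(ii)] there is $V\in C^1(\R)$, vanishing outside $[0,Y]$, with $V'(y(t))=-g(t)$ for $t\le\ell$;
\item[(iii)] $\liminf_j\max\{|g(t_n-\tau_j)|:0\le t_n\le\tau_j+\ell\}>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\ell$ and $\tau_j\to\infty$ along which the expression in (L3) has a limit at most two. Put $B_j(s,t):=B(\tau_j+s,\tau_j+t)$. Pass to a subsequence on which $B_j$ converges weak-$*$ in $L^\infty(\{s<t\})$ and, by Helly's theorem, $B_j(\cdot,\ell)$ converges pointwise to a nondecreasing function $\psi$. For $\Phi:=\psi^2$, we have
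\begin{align}\label{bad}
\Phi(-\infty)=0,\qquad\Phi\le1,\qquad\Phi(-\ell)+1\le2\Phi(0).
\end{align}
In particular, $\psi>0$ on $[0,\ell]$.

Consider Lipschitz functions $g$ that vanish on $[\ell,\infty)$ and satisfy $|g|+|g'|=O(e^t)$ at $-\infty$. Integration by parts gives
\begin{align*}
m_j^g(t)=g(t)-\int_{-\infty}^tg'(s)B_j(s,t)\,ds.
\end{align*}
Thus $m_j^g$ has a weak-$*$ limit $m^g$, which is linear in $g$. Since $|m_j^g(t)|\le\sup_{s\le t}|g(s)|$, the primitives converge uniformly on $(-\infty,\ell]$. Moreover,
\begin{align}\label{filter}
m^g(t)=\frac1{\psi(t)}\int_{-\infty}^tg\,d\psi\quad\text{almost everywhere on }\{\psi>0\},\qquad m_j^g(\ell)\to\int g\,d\psi.
\end{align}
Set $W(g):=\int gm^g\,dt$. We seek $g$ and $s_0\in\{0,-\infty\}$ such that
\begin{align}\label{goal}
g=0\text{ outside }(s_0,\ell),\qquad m^g>0\text{ almost everywhere on }(s_0,\ell),\qquad W(g)=0.
\end{align}

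\emph{Case 1: $\Phi$ is convex on $(-\infty,\ell)$.} By \eqref{bad}, it is affine on $[-\ell,\ell)$, with positive slope. Take a smooth function $p$ that is positive on $(0,\ell)$ and zero elsewhere. Set $g:=p'/\psi'$ on $(0,\ell)$ and $g:=0$ elsewhere. On $(0,\ell)$, we have $m^g=p/\psi$ and $\psi\psi'$ is constant. Hence $W(g)=\int_0^\ell pp'/(\psi\psi')=0$, and \eqref{goal} holds with $s_0=0$.

In the other two cases, we first find a compactly supported $g^1$ with $m^{g^1}\ge0$ on $(-\infty,\ell)$ and $W(g^1)<0$.

\emph{Case 2: $d\psi$ has a singular part on $(-\infty,\ell)$.} Choose $s'\in(0,\ell)$ and a compact Lebesgue null set $K\subset(-\infty,s')$ of $d\psi$-measure $2\kappa>0$. Let $g^+:=(1-\dist(\cdot,K)/\varepsilon)_+$. Let $g^-\ge0$ be a fixed nonzero tent function supported in $(s',\ell)$, with $\int g^-d\psi\le\kappa$. Put $g^1:=g^+-g^-$.

For small $\varepsilon$, we have $0\le m^{g^1}\le1$ before $s'$ and $m^{g^1}\ge\kappa$ on $(s',\ell)$. Hence $W(g^1)\le\int g^+dt-\kappa\int g^-dt$, which is negative for small $\varepsilon$.

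\emph{Case 3: $d\psi$ is absolutely continuous on $(-\infty,\ell)$, and $\Phi$ is not convex there.} There are differentiability points $s<s'<\ell$ of $\psi$ with $\Phi'(s)>\Phi'(s')\ge0$. We can therefore choose $\kappa$ with
\begin{align*}
\frac{2\psi(s')}{\Phi'(s)}<\kappa<\frac1{\psi'(s')}.
\end{align*}
Let $\theta(u):=(1-|u|)_+$, let $\Theta(u):=\int_{-\infty}^u\theta$, and put
\begin{align*}
g^1(t):=\frac1{\varepsilon\psi'(s)}\theta\Big(\frac{t-s}\varepsilon\Big)-\frac\kappa\varepsilon\theta\Big(\frac{t-s'}\varepsilon\Big).
\end{align*}
As $\varepsilon\to0$, the integral $\int_{-\infty}^tg^1d\psi$ tends to $\Theta(u)$ at $t=s+\varepsilon u$, and to $1-\kappa\psi'(s')\Theta(u)$ at $t=s'+\varepsilon u$, uniformly for $|u|\le1$. Thus $m^{g^1}\ge0$ for small $\varepsilon$, and
\begin{align*}
W(g^1)\to\frac1{\Phi'(s)}-\frac\kappa{\psi(s')}\Big(1-\frac{\kappa\psi'(s')}2\Big)\le\frac1{\Phi'(s)}-\frac\kappa{2\psi(s')}<0.
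\end{align*}

To finish Cases 2 and 3, let $g^0(t):=e^t(1-e^{t-\ell})_+$. By \eqref{short}, $m^{g^0}(t)\ge\frac12\min_{[t-L,t]}g^0>0$ for almost every $t<\ell$. Hence $W(g^0)>0$, and the quadratic polynomial $\lambda\mapsto W(g^1+\lambda g^0)$ has a positive root. The corresponding function satisfies \eqref{goal} with $s_0=-\infty$.

In every case, scale $g$ so that $|g|\le1$. Property (i) follows from \eqref{filter} and \eqref{goal}. The function $y$ maps $(s_0,\ell)$ homeomorphically onto $(0,Y)$, and $g$ tends to zero at both ends. Thus $V'(y(t)):=-g(t)$, extended by zero, is continuous. Its integral is $-W(g)=0$, which proves (ii).

In Case 1, $\psi$ is strictly increasing on $(0,\ell)$, so each subinterval contains a point $t_n-\tau_j$ for large $j$. In the other cases, $g$ is positive on a half-line, and $a_n\le L$. These facts prove (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
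\emph{Failure of (L1).} Take $f(x)=x$ on $[0,R]$ and $x_0=R$. Then $0\le m_n\le1$ and $h_{n,1}\ge\sqrt{1-\delta}$. If $R>\sum a_n/\sqrt{1-\delta}$, the iterates stay away from $X^\star=\{0\}$. From now on, assume (L1).

\emph{Failure of (L3).} If the memory is not short, apply Lemmas \ref{lem:6}, \ref{lem:5}, and \ref{lem:4}. They give a problem satisfying (S) and an accumulation point $(y,0)$ with $y\ne0$. This point is not stationary.

If the memory is short, use Lemma \ref{lem:7}. Let $\chi\in C^1(\R)$ equal one on $(-\infty,0]$ and zero on $[1,\infty)$, with $\chi'<0$ on $(0,1)$. Set
\begin{align*}
X_0:=[-1,Y+1]\times[-1,2],\qquad f_0(y):=V(y_1)\chi(y_2).
\end{align*}
Near the bottom side, $f_0=V(y_1)$. Near the other sides, $f_0=0$. Every nonzero stationary value of $f_0$ is a critical value of $V$, so the stationary values form a null set.

We construct a pseudo-orbit that travels around the perimeter. Start at the lower left corner, where the prescribed $g_0$ leaves the point at rest. A lap with a small parameter $\varepsilon$ starts at this corner with both momentum coordinates positive. It has three parts, in which the $O(\varepsilon)$ constants depend only on $L$.
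\begin{enumerate}
\item Use $g_n=(\varepsilon,\varepsilon)$ until the first momentum coordinate is at most $2\varepsilon$. Then use $(-\varepsilon,\varepsilon)$ until the first index $N$ with $y_{N,1}\ge0$. At that index, $y_{N,1}$ and $m_{N-1,1}$ are $O(\varepsilon)$.
\item Choose $j$ sufficiently large, and use $g_n=(-g(t_n-\tau_j),\varepsilon)$ for $n\ge N$ with $t_n\le\tau_j+\ell$. By linearity,
\begin{align*}
m_{n,1}=-m_j^g(t_n-\tau_j)+O(\varepsilon)B(t_{N-1},t_n).
\end{align*}
By \eqref{coast} and Lemma \ref{lem:7}(i), $y_{n,1}=y(t_n-\tau_j)+O(\varepsilon)$, so these iterates do not meet the side walls. At time $\tau_j+\ell$, the interpolated first coordinate before projection is $Y+O(\varepsilon)$, and its momentum is at most $O(\varepsilon)$.
\item Use $(-\varepsilon,\varepsilon)$ until the right side is reached. By \eqref{coast}, the first coordinate stays above $Y-O(\varepsilon)$. Then use $(-\varepsilon,-\varepsilon)$ until the top is reached, $(\varepsilon,-\varepsilon)$ until the left side is reached, and $(\varepsilon,\varepsilon)$ until the bottom is reached.
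\end{enumerate}
Each phase with constant $g_n$ ends, by (L1) and short memory. A side is reached with a velocity pointing into it, and the next phase preserves the sign of that velocity. Thus the point stays on the perimeter, and the lap ends in a state from which another can begin.

Throughout the lap, $\|g_n-\nabla f_0(y_n)\|$ is at most $O(\varepsilon)$ plus the modulus of continuity of $V'$ at $O(\varepsilon)$. Successive laps with $\varepsilon\to0$ therefore form a pseudo-orbit. By Lemma \ref{lem:7}(iii), it has an accumulation point on the bottom side with $V'(y_1)\ne0$, and hence with $0<y_1<Y$. Lemma \ref{lem:5} turns this into a nonstationary accumulation point of Algorithm \ref{algo}. Lemma \ref{lem:4} gives (S).

\emph{Failure of (L2) alone.} Here the memory is short, so $0<\omega_k\le2L$. Choose $\eta_k\in(0,1]$ tending to zero such that $p_k:=\eta_k\omega_k^2\le1$ and $\sum p_k=\infty$. For $\xi$ uniform on $(0,1)$, put
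\begin{align*}
e_k(\xi):=\frac{\mathbf 1_{\{\xi\le p_k\}}-p_k}{\omega_k}.
\end{align*}
These variables have mean zero and second moment at most one. For each fixed $\xi$, they tend to zero.

Run \eqref{pseudo} on $[-1/2,1/2]$ with $y_0=0$ and $g_k=y_k+e_k(\xi_k)$. By the Borel--Cantelli lemma, almost surely $\xi_k\le p_k$ infinitely often. Suppose that $y_n\to0$ on such a sample path. Then the projection is eventually inactive, and $g_k=\mathbf 1_{\{\xi_k\le p_k\}}/\omega_k+o(1)$. For large $k$ with $\xi_k\le p_k$, it follows that
\begin{align*}
m_n\ge B(t_k,t_n)/r_k-o(1)\qquad\text{uniformly in }n\ge k.
\end{align*}
By \eqref{coast}, the steps with $t_k\le t_n<t_k+L$ decrease $y$ by at least $1/2-o(1)$. This is a contradiction, so $y_n\not\to0$ almost surely.

It remains to realize this recursion by sample gradients. Take $z_k$ and $\tilde g_k$ from the proof of Lemma \ref{lem:5}, with $\HH_n=I$. Each $y_k$ has finitely many possible values. Choose disjoint cubes in $\{z>0\}$ around all possible points $(y_k,z_k)$. On each cube at level $z_k$, add to $y^2/2$ a bump with slope $(0,\tilde g_k)$, and call the result $f$. On the same cube, add $e_k(\xi)$ times the bump with slope $(1,0)$, and call the result $F(\cdot,\xi)$.

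Each $F(\cdot,\xi)$ is $C^1$, since $e_k(\xi)\to0$. The cubes are disjoint, so $\E[F]=f$ and (C2) and (C3) hold. Lemma \ref{lem:4} gives (S) on $X=[-1/2,1/2]\times[-1,z_0+1]$. The algorithm generates $(y_n,z_n)$, which almost surely has a nonstationary accumulation point $(y,0)$ with $y\ne0$.
\end{proof}

\subsection{The propositions}

\begin{proof}[Proof of Proposition \ref{prop:1}]
The ratio $a_n/\alpha_n$ lies in $[1,1/(1-\gamma)]$. Assume \eqref{old}, and write $\omega_k=(1-\beta_k)a_k+\omega_k'$. Then
\begin{align*}
\sum_{k\ge0}\omega_k'=\sum_na_n\sum_{0\le k<n}(1-\beta_k)\prod_{j=k+1}^n\beta_j\le\sum_na_n\beta_n<\infty,
\end{align*}
which gives (L2). As $t\to\infty$, the sums of $a_k$ and of $a_k\beta_k$ over $t<t_k\le t+\ell$ tend to $\ell$ and to zero, respectively. Hence the smallest $\beta_k$ in this range tends to zero. Thus $B(t,t+\ell)\to0$, which gives (L3).

If $\bar\beta:=\sup_n\beta_n<1$, then $(1-\bar\beta)a_k\le\omega_k\le\sum_{i\ge0}\bar\beta^ia_{k+i}$. By Young's convolution inequality, (L2) is equivalent to $\sum a_k^2<\infty$. Together with (L1), this implies $B(t,t+\ell)\to0$, and hence (L3).
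\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2}]
(i) For fixed $\ell$, we have $\log B(t,t+\ell)=-\int_t^{t+\ell}ds/c(s)+o(1)$. Thus the memory is short and $\omega_n\le2L\alpha_n$, so (L2) holds. Put $\Phi(t):=\exp(2\int_0^tds/c(s))$. The ratio $(\Phi(t-\ell)+\Phi(t+\ell))/\Phi(t)$ is continuous and periodic, so (L3) is equivalent to strict convexity of $\Phi$. The assertion follows from $\Phi''=2\Phi(2-c')/c^2$ and the two theorems.

(ii) Let $T$ be a period of $c$. Choose a smooth function $\vartheta$ whose derivative is positive and $T$-periodic, with
\begin{align*}
\int_0^T\vartheta'=2\pi,\qquad\int_0^T(\vartheta')^2(2-c')=0.
\end{align*}
This is possible by interpolation: the second integral is positive for constant $\vartheta'$, and negative when $\vartheta'$ is concentrated where $c'>2$. For $\rho>0$, put $y:=\rho(\cos\vartheta,\sin\vartheta)$ and $g:=-y'-cy''$. Then
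\begin{align*}
\ip gy=c\|y'\|^2>0,\qquad\int_0^T\ip g{y'}=-\frac12\int_0^T(2-c')\|y'\|^2=0.
\end{align*}
Hence $g=\nabla f_0(y)$ for a smooth function $f_0$ on $\R^2$. To obtain it, integrate the tangential component around the circle, extend linearly in the radius using the normal component, and cut off near the origin.

Set $y_n:=y(t_n)$ and $m_n:=(y_n-y_{n+1})/\alpha_n$. Taylor's formula and $\alpha_{n-1}/\alpha_n\to1$ give
\begin{align*}
g_n:=m_{n-1}+\frac{c(t_n)}{\alpha_n}(m_n-m_{n-1})=g(t_n)+o(1).
\end{align*}
For small $\rho$, we have $\|g_n\|\le1$ for all $n\ge1$. Changing $g_0$ by a vector $\Delta$ to its prescribed value shifts $y_n$ by a sequence converging to $-\omega_0\Delta$. Add $\omega_0\Delta$ to $y_0$ to compensate. On a sufficiently large box, this gives a pseudo-orbit with $y_n=y(t_n)+o(1)$.

Lemma \ref{lem:5} now gives a problem with $0\in X$ and $\liminf_n\ip{x_n}{\nabla f(x_n)}>0$. Thus \eqref{weak} fails at $x=0$, and $\liminf_n\Gap(x_n)>0$.
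\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3}]
Let $\tilde c$ be periodic, equal to $1$ for a time $\pi/2$ and then to $3$ for a time $\sqrt3\pi/2$. The period map of $\tilde cy''+y=0$ is $\mathsf{diag}(-\sqrt3,-1/\sqrt3)$. Replace $\tilde c$ by a smooth periodic approximation in $L^1$ with values in $[1,3]$, and take $\nu$ large. The period map of $\tilde cy''+y'/\nu+y=0$ still has one eigenvalue outside the unit circle and one inside. With $c(t):=\tilde c(\nu t)$, the same holds for
\begin{align*}
x'=-m,\qquad cm'=\nu^2x-m.
\end{align*}

Without noise and projection, Algorithm \ref{algo} is an Euler scheme for this system. Its transition matrices over successive periods converge to the period map. They eventually preserve and expand a cone around the unstable direction, so the recursion has an unbounded solution. Each step matrix is invertible, with determinant $\beta_n>0$. Thus, at every index, the states with bounded future form a proper subspace. For a fixed future noise sequence, the states with bounded future therefore lie in an affine line.

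If $x_n\to0$, then the projection is inactive from some index $N$ on, and $(x_n,m_{n-1})$ is a bounded solution of the linear recursion with noise. Fix $N$ and condition on all samples other than $\xi_N$ and $\xi_{N+1}$. The state of that recursion at index $N+2$ is an invertible affine function of $(\xi_N,\xi_{N+1})$. It lies in the required line with probability zero. A union over $N$ completes the proof.
\end{proof}

\end{document}
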